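# Conway's Angel Game is PSPACE-Hard for Every Power at Least 200

Claude

*Autonomous unpublished manuscript*

## Abstract

In Conway's Angel game, an Angel flies up to $p$ king's moves per turn on an infinite chessboard, and a Devil tries to strand her by eating one square per turn. From the empty board, the Angel is known to win whenever $p\ge2$. We show that for every fixed $p\ge200$, including Conway's original $p=1000$, it is PSPACE-hard to determine the winner from a given position with finitely many eaten squares. For the same powers, the problem is PSPACE-complete on an $N\times N$ board that the Angel must fly off to win. The proof is by reduction from a two-player form of exact cover.

## 1 Introduction

The Angel game appears in *Winning Ways* [2] and was popularized by Conway [5], who asked whether an Angel of any finite power can escape. Berlekamp had shown that the Angel of power 1 loses. The question was settled independently by Bowditch [3] for power 4, by Gács [7] for large powers, and by Kloster [8] and Máthé [10] for power 2. These theorems concern the empty board. Here we ask how hard it is to find the winner of an arbitrary position.

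Our starting point is the theorem of Drop, Rin and van der Velde [6] that Quoridor is PSPACE-complete. Carboni and Muscillo [4] independently proved this for Quoridor and three related games. In these games, too, a piece crosses a square grid while an opponent obstructs it. Both reductions, however, encode a contest in which *both* players place walls, and both use corridors that the rules make impossible to block. This leaves the question of whether the underlying fight is hard by itself, when one player only runs, the other only blocks, and nothing is safe from being blocked. That fight is the Angel game, and we prove that it is hard for every power $p\ge200$.

We know of no earlier hardness result for the Angel game, at any power. The closest results concern games in which the input includes a graph. The sabotage game is PSPACE-hard on multigraphs [9]. The escape game Nemesis is PSPACE-complete on general graphs and NP-hard on planar multigraphs [1]. A reduction to the Angel game has much less freedom, for three reasons.

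- Exits cannot be placed inside gadgets, since the only way to escape is outward.
- Routes cannot cross without meeting. If two flights cross, an end of one is within range of an end of the other.
- Long thin wires do not work, since the Devil can cut one with a bounded number of spare turns.

Our positions therefore consist mostly of open ground. We borrow one idea from the *black victory corridors* of [6], where a player needs a prescribed number of spare turns to close a row of distant passages. We use two such rows. One measures the Angel's total travel time. The other records how far north she has been, and this record lets us do without crossing wires.

Section 1.1 fixes the rules and Section 1.2 states the results. Section 2 develops the tools, Section 3 gives the reduction, and Section 4 discusses what remains open.

### 1.1 Game rules

Fix a positive integer $p$, the *power*. The Angel stands on a square of $\mathbb Z^2$. On her turn she must fly to a different uneaten square whose coordinates each differ from her current ones by at most $p$. She may fly over eaten squares. On his turn the Devil eats one square other than the one she occupies. He wins if she has no move, and she wins if play never ends.

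A *position* is an $N\times N$ array showing the eaten squares and the Angel's square. All squares outside the array are uneaten, and the Angel is to move. In the *finite* version of the game, the board is the array itself and the Angel wins by flying off it.

### 1.2 Results

Let $\mathrm{ANGEL}_p$ be the problem of deciding whether the Angel of power $p$ has a winning strategy in a given position. Let $\mathrm{FINITE\ ANGEL}_p$ be the same problem for the finite version.

**Theorem.** *For every fixed $p\ge200$, $\mathrm{ANGEL}_p$ is PSPACE-hard and $\mathrm{FINITE\ ANGEL}_p$ is PSPACE-complete.*

We reduce from the following ***cover game***, which is PSPACE-hard (Lemma 4). We write $[m]=\{1,\dots,m\}$.

> The input is a list of nonempty sets $A_1,\dots,A_n\subseteq[m]$, each owned by the Angel or by the Devil. For $a=1,\dots,n$ in order, the owner of $A_a$ chooses a bit $b_a$. The Angel wins if and only if the sets with $b_a=1$ partition $[m]$.

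**Theorem 1.** *For every $p$, $\mathrm{FINITE\ ANGEL}_p\in$ PSPACE.*

*Proof.* A square is eaten in every round, so the game tree has depth $O(N^2)$. A depth-first search evaluates it in polynomial space. ∎

**Theorem 2.** *For every fixed $p\ge200$, both $\mathrm{ANGEL}_p$ and $\mathrm{FINITE\ ANGEL}_p$ are PSPACE-hard.*

One reduction serves both problems, so it also gives the following.

**Corollary 3.** *For every fixed $p\ge200$, it is PSPACE-hard to distinguish positions in which the Angel can survive forever from positions in which the Devil can strand her without letting her leave the array.*

## 2 Preliminary constructions and definitions

### 2.1 The cover game

The next lemma uses the standard translation of clauses into one-in-three constraints (cf. [11]).

**Lemma 4.** *Deciding the winner of the cover game is PSPACE-hard.*

*Proof.* Deciding the truth of a quantified 3-CNF formula is PSPACE-complete [12]. Keep the variables of the formula in order, giving the existential ones to the Angel and the universal ones to the Devil. Then append further variables, all owned by the Angel. For each original variable $z$, add a variable $\bar z$ and the equation $z+\bar z=1$. For each clause $\alpha\lor\beta\lor\gamma$, add four variables $s,t,u,v$ and the equations
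$$\bar\alpha+s+t=1,\qquad \beta+t+u=1,\qquad \bar\gamma+u+v=1 .$$
These have a $0/1$ solution in $s,t,u,v$ exactly when the clause is true. Take the equations as the elements of $[m]$, and represent each variable by the set of equations containing it. ∎

### 2.2 Walking and exploring

Let $H$ be a locally finite graph. We call its vertices ***cells***. One cell is the *start*, and each cell has a positive integer ***capacity***. After each move of the Angel, the Devil may ***hit*** one cell. A cell is ***dead*** once it has been hit as many times as its capacity, and *live* until then. We consider two games on $H$. In both, the Angel wins exactly when she moves forever.

- In the ***walking game***, she moves from her current cell to a live neighbor that she has not yet visited.
- In the ***exploration game***, she maintains a set of *explored* cells, initially just the start. A move adds any live unexplored cell adjacent to this set. The Devil may hit only unexplored cells.

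Exploration allows free backtracking, yet it does not help the Angel. This is a variant of Máthé's "Nice Devil" argument [10], which builds on an observation of Conway [5].

**Lemma 5.** *If the Devil has a winning strategy $\tau$ in the walking game, then he has one in the exploration game. Against it, the Angel explores only cells that she could reach by walking against $\tau$.*

*Proof.* When a cell $v$ is explored, choose a previously explored neighbor as its parent. Let $w(v)$ be the path from the start to $v$ in the resulting tree. The Devil hits the cell that $\tau$ prescribes after the walk $w(v)$, provided that this cell is unexplored. Otherwise he passes.

We claim that $w(v)$ is a legal walk against $\tau$. By induction, this holds for the parent of $v$. Each hit on $v$ that $\tau$ makes along the parent's walk was prescribed when an ancestor of $v$ was explored. At that time $v$ was unexplored, so the hit was really made. Since $v$ is live in the exploration game, it is live along the walk too, proving the claim.

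If infinitely many cells were explored, König's lemma would give an infinite legal walk against $\tau$. ∎

### 2.3 Clusters

Fix $p\ge200$ and put $K=3600$. Suppose that $H$ is an induced subgraph of the nearest-neighbor grid $\mathbb Z^2$, with all capacities at most $K$. To a cell $(x,y)$ of capacity $c$ we assign a ***cluster*** of $c$ squares of the chessboard, taken from the $60\times60$ square with lower left corner
$$(p-59)\,(x+y,\ x-y).$$
Distinct clusters are disjoint. Squares in the clusters of adjacent cells are at distance at most $p$. Squares in the clusters of distinct nonadjacent cells are at distance at least $2(p-59)-59>p$.

Given a finite set $I$ of cells containing the start, form a position as follows. Take an array containing every square within distance $p$ of the clusters of $I$. Eat every square of the array that lies in no cluster, and put the Angel in the cluster of the start.

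**Lemma 6.** *The following hold for this position, in both the infinite and the finite version of the game.*

1. *If the Devil can keep the Angel inside $I$ in the walking game, then he wins, and she never leaves the array.*
2. *If the Angel wins the exploration game, then she wins.*

*Proof.* (1) By Lemma 5, the Devil can keep the explored set inside $I$. A flight from a cluster of $I$ ends in the same cluster or in that of an adjacent cell. The Devil treats each first visit to a cluster as an exploration move. He carries out a hit by eating a square of the corresponding cluster, if any remains. Dead cells then have no squares left, so these exploration moves are legal, and the Angel stays in the clusters of $I$. He spends all other turns eating those clusters until she is stranded.

(2) A win for the Devil in the finite version is also a win in the infinite version, and both versions are determined. So suppose that he has a winning strategy in the infinite version. He can use it in the walking game. He imagines the Angel landing on the first uneaten square of the cluster of each cell she visits, and he hits a cell whenever the strategy eats one of its squares. A live cell has an uneaten square, so legal walks give legal flights. He therefore wins the walking game, and by Lemma 5 the exploration game, a contradiction. ∎

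### 2.4 Networks, gates and walls

A ***network*** is a subgraph of the square grid in which each edge is ***fast*** (length 1) or ***slow*** (length 2). Only horizontal edges may be slow. Some vertices are ***gates***, each with a ***price*** $\pi\in\{2,4\}$. No two gates are adjacent, and all edges at gates are fast.

To turn a network into a graph $H$ of cells, scale it by 6. A fast edge becomes a straight path of 6 steps. A slow edge becomes a translate of the 12-step path from $(0,0)$ to $(6,0)$ with corners $(2,0),(2,3),(4,3),(4,0)$, in the manner of the elongators of [6]. The result is an induced subgraph of $\mathbb Z^2$. A gate of price $\pi$ has capacity $6\pi+5$, and every other cell has capacity $K$. From now on, *vertex*, *edge* and all coordinates refer to the network.

In the walking game, an Angel who steps onto an edge cannot turn back. The Devil thus knows the edge, and he makes six hits per unit of its length before she can leave its other end. We call six hits a ***coin***. A gate is ***shut*** once it has received as many coins as its price. If the Angel starts along an edge toward a shut gate, the Devil kills the gate during her next five steps, and she is stuck. We may therefore treat shut gates as impassable.

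Our network will have two halves, each with a boundary row called its *floor*. The ***height*** of a vertex is its vertical distance from the floor of its half. To build a ***wall of type $(w,h)$*** in a column of one half, where $w<h$:

- delete the vertical edges at its vertices of height below $h$;
- delete its vertices of heights $w,\dots,h-1$;
- make its vertices of heights $0,\dots,w-1$ into gates of price 4.

The column can then be passed only through a gate or at height at least $h$. We call $h$ the wall's *full height*.

## 3 Proof

### 3.1 Proof outline

Figure 1 shows the network. The Angel runs west along the south side of a long barrier, rounds its end, and runs east along the north side toward a row of exits. The Devil earns one coin per unit of her journey. To guard these exits, he must have saved about $B$ coins when she arrives, where $B$ is fixed below. Shutting a gate on the way costs him coins, but it may earn him more by forcing a detour.

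```
                        outer region
              o o o o o o o o o o o o o o o o o o o o o   north exits
  +---------------------------------------------------+   top row
  |                                                   |
  |   NORTH          |           |                    |
  |              |   |       |   |                    |
  |        .-->  :   :  ...  :   :  ------------>     |
  |        |  ===d===d=======d===d==========+-o-o-o-o-+   east exits
  |        '--<-+-----+-...-+-----+--< start|
  |             |     |     |     |         |
  |   SOUTH     +-----+     +-----+         |  outer
  |             road n      road 1          |  region
  +-----------------------------------------+
```

**Figure 1.** A schematic view of the network. Doors are marked `d`, other gates of north walls `:`, and exits `o`. South walls are not shown.

The players choose their bits in the south. If $b_a=1$, the Angel runs beside the barrier, past the *doors* of the set $A_a$, and the Devil must shut them. If $b_a=0$, she takes a road far from the barrier, and he need not.

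Each door is also the lowest gate of a north wall, whose height encodes an element of $A_a$. Shutting a whole north wall costs exactly what the Devil earns from her detour over it. He makes a profit only if its door was paid for already.

Pushing the Angel north has a further cost. A second row of exits lies far to the north, and he must pay one coin toward it whenever she reaches a new record height. In effect, he picks a level $k$, pays once for that height, and shuts the walls of the elements $1,\dots,k$. His best savings are about $B$ if the chosen sets partition $[m]$, and larger otherwise.

It remains to handle a Devil who attacks the open ground. Killing a cell there takes $K$ hits, and we show that on average it gains him fewer than 300 moves.

### 3.2 Proof details

#### 3.2.1 Position construction and terminology

Given a cover game, put
$$U=2(m+1),\qquad \nu_a=U|A_a|,\qquad \nu=\sum_a\nu_a,\qquad \sigma_a=\sum_{i\in A_a}i,$$
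$$Q=4Um\nu,\qquad R=10\nu Q,\qquad G=7R,\qquad L_a=\nu_a(2G+2),$$
$$X=G+\sum_a(5L_a+2),\qquad Y=10X,$$
$$B=4X+1+\sum_a(L_a-4\sigma_a)-2m(m+1).$$
Define $D_a$ by $2D_a=L_a-4\sigma_a$ if the Angel owns $A_a$, and by $2D_a=L_a$ if the Devil does. We will use the inequalities
$$\sigma_a\le\nu_a,\qquad 4\nu\le Q,\qquad 2Um<Q,\qquad 100Q\le G\le D_a,\qquad 1\le B\le5X .$$

**The two halves.** The ***north*** is the grid on $[-Y,Y]\times[0,Y]$, with floor $y=0$. The ***south*** is the grid on $[-Y,2X]\times[-Y,-1]$, with floor $y=-1$. The floors are joined by vertical edges in the columns $x\le0$. The start is $(2X,-1)$. The *top row* is $y=Y$, and the ***finish line*** is column $2X$ of the north. A *strip* consists of the horizontal edges between two consecutive columns of one half. Widths are measured in strips.

**South blocks.** From column $X$ west to column $G$, divide the south into ***blocks*** $1,\dots,n$. From east to west, block $a$ consists of

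- a ***margin*** of width $2L_a$,
- a ***crossing*** of width 2,
- a ***zone*** of width $L_a$,
- a second margin of width $2L_a$.

The row of height $D_a$ within the zone is its ***road***. If the Devil owns $A_a$, the middle column of the crossing has a wall of type $(\sigma_a,Q)$.

**North blocks.** Divide the part of the north directly above zone $a$ into $\nu_a$ blocks, which *belong to* $a$. Each consists of a margin of width $G$, a crossing of width 2, and a second margin of width $G$. For each $i\in A_a$, give $U$ of these blocks the *label* $i$. The middle column of a block labeled $i$ has a wall of type $(Ui,2Ui)$. Join the lowest gate of this wall by a vertical edge to the south floor vertex beneath it. This gate is a ***door*** of $a$.

**Speeds.** Within the two halves, a horizontal edge is fast if it lies on the north floor, on the top row, on the south floor outside the zones, on a road, or in a crossing. The other horizontal edges of the halves are slow. All remaining edges of the network are fast.

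**Exits.** There are two infinite ***outer regions***, the full grids on $\{x>2X,\ y\le-2\}$ and on $\{y\ge Y+2\}$. Their *boundary rows* are $y=-2$ and $y=Y+2$. The ***east exits*** are the vertices $(x,-1)$ with $2X<x\le2X+B$. The ***north exits*** are the vertices $(x,Y+1)$ with $1\le x\le Y$. Each exit is a gate of price 2, joined only to the vertices directly above and below it.

Let $H$ be the cell graph of this network, and let $I$ be the set of cells outside the outer regions. The reduction outputs the position of Section 2.3.

**Proposition 7.** *For fixed $p\ge200$, the position can be constructed in polynomial time.*

*Proof.* All the parameters are polynomial in $m$ and $n$. An array of side $O(pY)$ suffices, and each entry can be read off from the description above. ∎

We next compute the Devil's savings under the intended play. For $b\in\{0,1\}^n$ and $0\le k\le m$, give each block a ***value*** as follows.

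| Block | Value |
|---|---|
| south block $a$, with $b_a=0$ | $L_a-4\sigma_a$ |
| south block $a$, with $b_a=1$ | $L_a-4\nu_a$ |
| north block belonging to $a$, with label at most $k$ | $4b_a$ |
| north block belonging to $a$, with label above $k$ | $2b_a$ |

Define
$$\Phi(b,k)=4X+1+(\text{sum of all values})-2Uk .$$

**Lemma 8.** *If the sets with $b_a=1$ partition $[m]$, then $\Phi(b,k)=B$ for every $k$. Otherwise, $\Phi(b,k)\ge B+4$ for some $k$.*

*Proof.* Put $S_k=\sum_a b_a|A_a\cap[k]|-k$. Summing the values gives
$$\Phi(b,k)=B+2m(m+1)+\sum_a b_a(4\sigma_a-2\nu_a)+2US_k .$$
We also have
$$4\sum_{j=0}^mS_j=4\sum_ab_a\sum_{i\in A_a}(m+1-i)-2m(m+1)=\sum_ab_a(2\nu_a-4\sigma_a)-2m(m+1).$$
Since $2U=4(m+1)$, it follows that
$$\Phi(b,k)=B+4\sum_{j=0}^m(S_k-S_j).$$
The difference $S_i-S_{i-1}$ is one less than the number of chosen sets containing $i$. So the integers $S_0,\dots,S_m$ are all equal exactly when the chosen sets partition $[m]$. If they are not all equal, take $k$ maximizing $S_k$. ∎

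#### 3.2.2 Stages of play when the Devil wins

Assume that the Devil wins the cover game. We give him a strategy for the walking game.

The intended direction of travel is west in the south and east in the north. The ***stage*** of a block runs from the Angel's first arrival at its near boundary column to her first arrival at its far one, both in that block's half. She ***approaches*** zone $a$ when she stands in the south within $\ell_1$-distance $Q$ of a vertex directly beneath a door of $a$.

Until she reaches the finish line or the top row, the Devil follows these rules.

- **(D1)** When the stage of a south block $a$ that he owns begins, he chooses $b_a$ by his winning strategy. If $b_a=0$, he shuts the gates of that block's wall. If $b_a=1$, he shuts the doors of $a$.
- **(D2)** When she first approaches zone $a$, he shuts the doors of $a$, unless they are shut already. If she owns $A_a$, he records $b_a=1$ if she approaches the zone during the stage of south block $a$, and $b_a=0$ otherwise.
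- **(D3)** When the last south stage ends, he picks $k$ with $\Phi(b,k)\ge B+4$ and sets $r=\max(2Uk,1)$. He shuts all remaining gates of the north walls with labels at most $k$. He then puts one coin on each of $r+1$ north exits.
- **(D4)** When she first climbs to a row $y>r$, he puts the coin from that edge on a north exit. If $y<Y$, he chooses one with no coin. If $y=Y$, he chooses the one above her, if there is one.
- **(D5)** He deals all other coins to the east exits in rotation.

We call an application of (D1), (D2) or (D3) an *order*. It is paid from the next coins he earns.

An order of type (D1) or (D3) costs at most $2Q$ coins. It is issued more than $2Q$ edges away from every wall, every zone, the next block boundary, and column 0. An order of type (D2) costs at most $Q$ coins. When it is issued, she needs at least $Q$ more edges to stand beneath an unvisited door or to reach a block boundary. This remains true if she has just come down through a door from the north.

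Hence every order is completed in time, while she is still in the south, and before the next is issued. In particular, she never goes up through a door. She can enter the north only through a column $x\le0$.

**Lemma 9.** *If the Angel reaches the finish line before the top row, then every east exit has received a coin by that time.*

*Proof.* We count disjoint sets of edges of her walk, none of which is used by (D4). For each block, count the following edges traversed during its stage:

- the horizontal edges inside the block;
- for a south block, all vertical edges;
- for a north block, the vertical edges of the north at heights up to $r$.

The *excess* $e$ of the block is the total length of these edges minus its width. She must also cross every strip between columns 0 and $2X$ that lies in no block, in both halves, and use an edge joining the floors. So the Devil earns at least $4X+1$ coins plus the sum of the excesses.

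*South blocks.* Consider the stage of block $a$. Suppose that she uses no floor edge of the eastern margin before first reaching the crossing, or none of the western margin after last leaving the zone. Then she crosses a whole margin on slow edges, and $e\ge2L_a$. This exceeds all three bounds below. Otherwise, her time in the crossing and the zone lies between two visits to the floor, and we argue as follows.

1. If she uses no road edge, she crosses the zone on slow edges, so $e\ge L_a$. If the block's wall is also shut, she must reach height $Q$ and return, so $e\ge L_a+2Q$.
2. If she uses a road edge, then $e\ge2D_a$.
3. If she uses a road edge and also approaches the zone, then $e\ge2D_a+Q$.

For the third bound, note that the approach occurs at height at most $Q$, and at least $G-Q$ columns from both ends of the zone. If she uses the road both before and after it, her vertical travel is at least $4D_a-2Q$. If not, she crosses at least $G-Q$ strips of the zone on slow edges, in addition to vertical travel of $2D_a$.

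It follows that $e$, less the cost of the orders for block $a$ issued during its stage, is at least the block's value:

- If she owns $A_a$ and $b_a=0$, then $e\ge L_a-4\sigma_a$ and he pays nothing.
- If $b_a=1$, for either owner, then $e\ge L_a$ and he pays $4\nu_a$.
- If he owns $A_a$ and $b_a=0$, then $e\ge L_a$ and he pays $4\sigma_a$. An approach costs him $4\nu_a\le Q$ more, but in that case $e\ge L_a+Q$.

She might first approach zone $a$ after its stage has ended. To reach the finish line, she must then cross the western margin of block $a$ again. Those edges have not been counted, and they pay for this late order.

*North blocks.* Consider a block with label $i$ that belongs to $a$. Put $y=2Ui$ if $i\le k$, and $y=b_a$ otherwise. Then $y\le r$, and she cannot enter the wall's column below height $y$. If she uses no floor edge in one of the two margins when first crossing its strips, then $e\ge G\ge2y$. Otherwise she travels from the floor to height $y$ and back, and again $e\ge2y$.

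Order (D3) spends at most $4Ui-4b_a$ on this wall if $i\le k$, and nothing otherwise. So here too the excess, less the cost, is at least the value.

Finally, (D3) spends $r+1\le2Uk+2$ coins on north exits. At least $\Phi(b,k)-2\ge B$ coins remain for (D5). ∎

**Lemma 10.** *If the Devil wins the cover game, then he can keep the Angel inside $I$ in the walking game.*

*Proof.* She cannot try an exit before reaching the finish line or the top row.

If she reaches the finish line first, he drops every rule except (D4). Each time she enters a new column of the north above an east exit, he puts a coin from that edge on that exit. By Lemma 9, this shuts it. He continues in this way until she reaches the top row.

Suppose that she reaches the top row, before or after the finish line. By then he has placed $(r+1)+(Y-1-r)=Y$ coins on distinct north exits, and a second coin on the exit above her, if any. He now uses two rules only. Whenever a horizontal edge takes her to a column she has not occupied since reaching the top row, he shuts the north exit of that column, if any, with one coin. He spends the coins from downward edges on east exits that are not yet shut. She needs at least $Y\ge2B$ downward edges to return to the floor, so all east exits are shut when she gets there.

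Thus she never passes an exit. ∎

#### 3.2.3 Stages of play when the Angel wins

Assume now that the Angel wins the cover game. We give her a strategy for the exploration game, after developing tools to limit the damage that the Devil can do away from the gates.

At any moment, let $Z$ be the set of dead cells that are not gates, and let $T$ be the number of moves she has made. Then
$$K|Z|+(\text{number of hits on gates})\le T. \tag{1}$$

The ***plain graph*** is the network with its gates deleted, regarded as a subgraph of $H$. Its components are the two outer regions and one *inner region*. The barrier between the floors opens to the outside at its eastern end, and every wall touches the barrier. Hence every bounded face of each component is a unit square of the network.

The ***halo*** is the union of the boundaries of those unit squares of the plain graph that contain a cell of $Z$. The four squares around a vertex contain at most $9+6\cdot11+6\cdot5=105$ cells. So the halo has at most $105|Z|$ cells.

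We ***mark*** four kinds of vertices of the plain graph, and give each marked vertex a path called its ***lifeline***.

1. A floor vertex with $x\ge0$. Its lifeline is its column within its half.
2. A vertex of height $y$ in a column next to a wall of full height $h$, where $1\le y<h$. Its lifeline runs $h-y$ edges horizontally away from the wall, then vertically away from the floor to the boundary of the half.
3. A top row vertex with $1\le x\le Y$. Its lifeline runs down to row $Y/2$.
4. A vertex of an outer boundary row. Its lifeline is the vertical ray into its outer region.

Lifelines of one kind are disjoint, so no cell lies on more than three. A marked vertex is ***spoiled*** if its lifeline meets $Z$. A gate is ***tainted*** if it has a spoiled neighbor or one of its edges meets $Z$. Every neighbor of a gate is marked, and no vertex neighbors two gates. Hence at most $3|Z|$ vertices are spoiled, and at most $3|Z|$ gates are tainted.

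An explored cell inside an edge is joined through explored cells to an end of that edge. Each vertex of a path accounts for itself and at most 22 cells on its two edges. This gives the following bound.

> (∗) Disjoint paths whose explored vertices are all spoiled contain at most $69|Z|$ explored cells in total.

To ***sweep*** a connected subgraph $P$ of the plain graph, the Angel explores cells of $P$ and of the current halo until no such move is available. Following the boundaries of obstacles is the idea behind the strategies of Kloster [8] and Máthé [10]. The parity argument below is in the style of Timár [13].

**Lemma 11.** *Suppose that a sweep of $P$ has ended. If $P$ lies in the inner region, suppose also that $|Z|<5X$. If some unspoiled marked vertex of $P$ is explored, then all of them are.*

*Proof.* Let $u$ and $v$ be unspoiled marked vertices of $P$, with $u$ explored. They are joined by a path $C$ in the plain graph that avoids $Z$. In an outer region, follow their lifelines to a row beyond $Z$. In the inner region, consider the $5X$ disjoint paths
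$$(2X,-\rho)\to(-\rho,-\rho)\to(-\rho,\rho)\to(Y,\rho),\qquad Y/2<\rho\le Y .$$
Each meets every inner lifeline, and one of them avoids $Z$.

Let $C'$ be a path from $u$ to $v$ in $P$. Adding edge sets modulo 2, we can write $C+C'$ as a sum of boundaries of unit squares. Split this sum as $F+F'$, where $F'$ collects the squares that meet $Z$. Then
$$C+F=C'+F'.$$
This edge set has odd degree exactly at $u$ and $v$, so it contains a path between them. The left side shows that the path avoids $Z$. The right side shows that it lies in the union of $P$ and the halo. Since the sweep has ended, the whole path is explored. ∎

Play is ***quiet*** while $|Z|<R$. A *stretch* is a gate-free segment of a floor, in the columns $x\ge0$, with at least $G$ edges. It is ***held*** if at least $3R$ of its vertices are explored. During quiet play, a held stretch contains an explored unspoiled vertex. By Lemma 11, if she sweeps a subgraph containing a held stretch and play stays quiet, then every stretch in that subgraph becomes held.

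A ***test*** of a wall gate has three steps.

1. She sweeps the path from her current held stretch to the gate's near neighbor. It follows the floors, rounding the barrier at column 0 if necessary, and then that neighbor's column.
2. If the near neighbor is explored, she makes an *attempt*. She explores the cells leading through the gate to its far neighbor, in order, stopping at the first dead cell. This takes at most 12 moves.
3. She sweeps the *landing path*, which runs from the far neighbor along its column to the floor, and then onward for $G$ edges along the floor.

Near and far refer to the direction of travel. When a door is tested *from below*, its near neighbor is the vertex beneath it and its far neighbor is the vertex to its east. The test *succeeds* if the floor part of the landing path is now held, and *fails* otherwise.

**Lemma 12.** *Suppose that a test fails and play is still quiet. Then every explored vertex of the landing path is spoiled. Moreover, either the gate is tainted, or it is dead and the attempt took at most five moves.*

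*Proof.* All vertices of the landing path are marked. If an explored one were unspoiled, Lemma 11 would make the floor part held.

Now suppose that the gate is untainted. Its near neighbor is unspoiled, so it was explored by the end of step 1. Its far neighbor is unspoiled, so it is unexplored. The attempt therefore stopped at a dead cell, and this can only be the gate. ∎

The ***track*** is the path that runs from the start along the south floor to column 0, crosses to the north floor, and follows it to column $2X+B$. Its length is $4X+1+B+\sum_aL_a$. We modify it in two ways.

- To *take the road* in south block $a$, leave the floor at the first column of the crossing, travel at height $D_a$ to the last column of the zone, and return to the floor. This changes the length by $2D_a-L_a\le0$.
- To *pass a wall at height $y$*, follow the column before it to height $y$, cross, and return to the floor in the column after it. This adds $2y$.

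A ***mast*** is a wall-free column of the north with $1\le x\le Y$, together with the part of the top row beneath the north exits.

To ***dash*** along one or two connected subgraphs of the plain graph, the Angel explores for as long as possible cells in these subgraphs, the halo, the exits and their edges, and the outer boundary rows.

Her strategy has four stages. If any sweep lasts forever she has won, so we assume that those before the dash end.

**Stage 1.** She sweeps the *runway*, which is the south floor from column $2X$ to column $X$.

Afterward $T\le6X+105|Z|$, so (1) gives $|Z|<X/8$. Suppose that every explored runway vertex were spoiled. Then $Z\ne\emptyset$, since the start is explored, and (∗) gives $T\le174|Z|$, contradicting (1). So Lemma 11 applies, and more than $5X/8$ runway vertices are explored. In particular, the runway is held.

**Stage 2.** She treats the south blocks in order. If she owns $A_a$, she chooses $b_a$ by her winning strategy. If the Devil owns it, she tests the gates of the block's wall in order of increasing height until a test succeeds. She records $b_a=1$ if one does. If none does, she records $b_a=0$ and *abandons* the landing paths of that wall.

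If $b_a=0$, she sweeps from her held stretch to the end of the block, taking the road. If $b_a=1$, she sweeps along the floor from her latest held stretch to the end of the block, and then tests each door of $a$ from below. In both cases, the block's western margin becomes her current held stretch.

**Stage 3.** She treats the north walls from west to east. At each, she tests the gates in order of increasing height until a test succeeds, omitting the door if it was tested in Stage 2. If one succeeds, she has *passed* the wall at that gate's height. If none does, she passes it at full height, by sweeping from her held stretch over the wall to the end of the block. The block's eastern margin becomes her current held stretch.

**Stage 4.** Let $r$ now denote the greatest height at which she passed a north wall, and choose a wall passed at that height. She dashes along two subgraphs. One is the track from her current held stretch to its end. The other is the mast on the column before the chosen wall, together with the track leading to it from the stretch she held before that wall.

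Two events override this plan. Both use the ***safe route***. This is the track with the road taken in every block for which $b_a=0$ has been fixed so far, and with every other wall passed at full height. It lies in the plain graph.

- **Shortcut.** If a test of a door from below succeeds, she dashes along the safe route from that landing path onward, together with the mast on column $2X$.
- **Alarm.** At the first moment after Stage 1 at which $|Z|\ge R$, she stops what she is doing, even in the middle of a dash. She then dashes along the entire safe route together with one mast. She keeps the mast already in use, if any, and otherwise takes the one on column $2X$.

**Lemma 13.** *If the Angel wins the cover game, then this strategy wins the exploration game.*

*Proof.* Suppose that her final dash ends, and consider $Z$ and $T$ at that time. Call a gate *failed* if it is an exit, or if its test was completed and failed before any alarm. No gate is tested twice. Let $\Pi$ be the total price of the failed gates. The exits alone give $\Pi\ge2B+2Y$.

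*Where she has been.* Define a connected subnetwork $W$ containing the start, according to her final dash.

- After Stage 4, $W$ consists of the mast and the track, with roads taken and walls passed as they were in play. A south wall with a successful test is passed at the height of that gate.
- After an alarm, $W$ consists of the safe route, the mast, and the two edges of each test that succeeded or was interrupted.
- After a shortcut, $W$ is as for an alarm, but without the $G$ south floor edges between columns $G$ and 0. It is connected through the door.

Let $\ell$ be the total length of $W$, so that $W$ has at most $6\ell$ cells besides the start. There are at most $2\nu$ walls, and each adds at most $2Q+2$ to the length. A mast adds less than $2Y$. By the definition of $B$,
$$\ell\le2B+2Y+\sum_a4\sigma_a+2m(m+1)+2\nu(2Q+2)\le2B+2Y+R. \tag{2}$$
After a shortcut, the same bound holds with $G$ subtracted.

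Every path swept in the inner region lies in $W$, except for abandoned landing paths. So each of her moves is of at least one of four kinds:

1. it explores a cell of $W$;
2. it explores a cell of the halo;
3. it explores a cell of an outer boundary row, or of a landing path that is later abandoned;
4. it belongs to the attempt on a failed gate.

For an exit, the attempt means the moves on that exit and in the interiors of its two edges.

Every explored vertex of an outer boundary row is spoiled, since otherwise Lemma 11 would give infinitely many explored vertices. The landing paths of one wall form a single path, and by Lemma 12 its explored vertices are all spoiled when it is abandoned. By (∗), there are at most $69|Z|$ moves of the third kind.

*The exits.* By (2), $\ell\le31X$. There are at most $16X$ gates. Hence
$$T\le186X+192X+174|Z|,$$
and (1) gives $|Z|<X/8$. Fewer than $3X/8$ vertices are spoiled, so the runway still contains an explored unspoiled vertex.

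Each subgraph of the final dash therefore contains an explored unspoiled vertex. After an alarm, it contains the runway. Otherwise, play is quiet and it contains a held stretch.

Consider an untainted exit. Its inner neighbor lies in one of these subgraphs, so it is explored by Lemma 11. Its outer neighbor is unspoiled, so it is unexplored. Since the dash has ended, the exit is dead, and its attempt took at most five moves.

*The balance.* Together with Lemma 12, this covers every failed gate. For an untainted failed gate of price $\pi$, the moves of its attempt minus the hits on it total at most $5-(6\pi+5)=-6\pi$. For a tainted one, they total at most $12\le-6\pi+36$. There are at most $3|Z|$ tainted gates, so (1) yields
$$K|Z|\le6(\ell-\Pi)+(105+69+108)|Z|=6(\ell-\Pi)+282|Z|. \tag{3}$$

After an alarm, (2) gives $\ell-\Pi\le R\le|Z|$, which contradicts (3). In the other two cases, it suffices to show that $\ell<\Pi$. After a shortcut, we have $\ell-\Pi\le R-G<0$.

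It remains to consider a final dash in Stage 4. For each block, take the length of the modified track within it, and subtract its width and the prices of the gates that failed while she treated it. Call the result its *gain*.

- For a south block with $b_a=0$, the gain is $2D_a$ if she owns $A_a$, and $2D_a-4\sigma_a$ if he does. Both equal $L_a-4\sigma_a$.
- For a south block with $b_a=1$, let $y$ be the height at which she passed its wall, or 0 if it has none. The gain is $L_a+2y-4y-4\nu_a\le L_a-4\nu_a$.
- For a north block belonging to $a$ and passed through a gate at height $y$, we have $y\ge b_a$. The gain is $2y-4(y-b_a)\le2b_a$.
- For a north block belonging to $a$, labeled $i$ and passed at full height, the gain is $4Ui-4(Ui-b_a)=4b_a$. In this case $2Ui\le r$.

With $k=\lfloor r/(2U)\rfloor$, every gain is thus at most the block's value. The mast adds $(Y-r)+(Y-1)$ to the length, because the track already climbs its column to height $r$. Therefore
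$$\ell-\Pi\le4X+1+B+(\text{sum of all values})+(2Y-r-1)-(2B+2Y)\le\Phi(b,k)-B-1 .$$
She followed a winning strategy for the cover game, so $\Phi(b,k)=B$ by Lemma 8. Hence $\ell<\Pi$, contradicting (3).

Her final dash therefore never ends, and she wins. ∎

*Proof of Theorem 2 and Corollary 3.* If the Devil wins the cover game, then by Lemmas 10 and 6 he strands the Angel inside the array. If the Angel wins it, then by Lemmas 13 and 6 she wins both versions of the game. Lemma 4 and Proposition 7 complete the reduction. ∎

## 4 Discussion

For every fixed power $p\ge200$, the Angel game is PSPACE-complete on finite boards and PSPACE-hard on Conway's infinite board. A game between one runner and one blocker on the square grid can therefore be as hard as Quoridor, with no second pawn and no protected corridors.

The proof also covers a Devil who eats $q$ squares per turn, for any fixed $q$ and any fixed $p\ge3\lceil60\sqrt q\,\rceil$. Multiply all capacities by $q$, and take clusters from squares of side $\lceil60\sqrt q\,\rceil$. Every count of hits is then multiplied by $q$, and nothing else changes.

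We have not tried to optimize the bound 200, but the smallest powers need further ideas. Our clusters make open ground far more expensive to destroy than to walk around, and an Angel of power 2 has too short a range for them. At power 1 the Devil wins every position on the infinite board, since he wins the empty one, but the complexity of the finite version is open to us.

We also prove no upper bound for $\mathrm{ANGEL}_p$. A win for the Devil is witnessed by a finite strategy tree, so his winning positions can be enumerated. We do not know how far from the array he may need to play. A polynomial bound on that distance would make the infinite game PSPACE-complete for $p\ge200$, and any computable bound would make it decidable.
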